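# Testing experts with long-range forecasts: a ladder criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert observes a finite-valued process. In every period he updates his probabilities for a list of events, each of which is settled by a fixed date. A test must pass an honest expert with high probability under every process, even when his numbers are slightly imprecise. We show that a non-manipulable test exists if and only if the list at some date contains an infinite *ladder*: events $E_n$ and paths $\omega_j$ such that, up to complementation, $\omega_j\in E_n$ exactly when $j\le n$. Without a ladder, every such Borel test can be ignorantly passed, even if infinitely many questions are asked each period. With a ladder, there is a non-manipulable test that rejects in finite time. In particular, the marginal probabilities of all future outcomes suffice, even on a three-point scale.

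## 1. Introduction

Forecasters seldom confine themselves to the next period. A central bank publishes a fan chart for inflation and revises it every quarter. Demographers and climate scientists do the same over decades. Can such forecasts distinguish someone who knows the data-generating process from someone who only knows how he will be evaluated?

For next-period forecasts the answer is negative. If a Borel test is likely to pass the truth whatever the truth may be, then an ignorant expert can randomize so that he is likely to pass on every path. At the other extreme, a tester who is handed the expert's entire theory can defeat him. But an entire theory specifies a forecast after every history, including all those that never occur.

Al-Najjar, Sandroni, Smorodinsky and Weinstein [1] found a simple test by changing the problem in two ways. They admitted only learnable and predictive theories. They also had the expert name a date by which he will have learned, and then predict outcomes far beyond that date. They credit the restriction on theories for the success of their test. This paper asks what long-range predictions achieve on their own: with no restriction on theories, which questions must an expert answer in order to be testable?

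We give a complete answer for yes-or-no questions that are settled by fixed dates and are asked again in each period. Theorem 1 treats tests that forgive small errors in the reported probabilities. It has two sides.

1. If the questions contain a ladder, a non-manipulable test exists. It consists of two frequency checks and a limit on how often the expert may reverse his long-run outlook.
2. If they contain no ladder, every Borel test that passes honest experts is manipulable. This holds however many questions there are, however far ahead they reach, and however small the positive margins of error are.

The criterion makes fine distinctions. The questions "Will the first crisis come *by* date $n$?" contain a ladder. The questions "Will the first crisis come *on* date $n$?" do not. Exact answers to the two lists carry the same information, yet with rounded answers only the first list supports a non-manipulable test.

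A fan chart, which gives the probability of the outcome at each future date, contains a ladder. Theorem 2 shows that it is enough for the expert to label each date "unlikely," "toss-up" or "likely." Each ignorant strategy is then rejected with probability one on a topologically large set of paths. With finer reports, each is rejected with high probability under every sufficiently persistent symmetric two-state Markov chain. The expert names no learning date and answers no counterfactual question.

Theorem 3 treats tests that may insist on exact probabilities. There the boundary lies between finitely and infinitely many questions per period.

### 1.1. Literature

Foster and Vohra [5] showed that calibration can be achieved in ignorance. Sandroni [15] extended this to all finite-horizon tests that pass the truth, and Olszewski and Sandroni [11] to future-independent tests. The closest impossibility results are Shmaya's. In [17] he covers all Borel tests of next-period forecasts, and in [18] he notes that his determinacy theorem extends the conclusion to forecasts with any finite horizon. In those results each forecast concerns finitely many events. Our impossibility result allows infinitely many, with no common horizon, and we derive the finite case from it.

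Dekel and Feinberg [4] and Olszewski and Sandroni [12] construct non-manipulable tests that take the whole theory as input. From this work we borrow the idea that Nature can outwait an expert who has committed to a date, and the use of Baire category to describe where he fails. Forcing reversals of opinion by alternating long blocks of data is also a familiar device; see Belot [2].

Other positive results restrict the theories. The class in [1] comes from Jackson, Kalai and Smorodinsky [7]. Sandroni and Shmaya [16] test exchangeable theories, and Pomatto [14] characterizes the classes that finite tests can handle. We admit every theory and characterize the lists of questions.

Ladders are the order property of model theory. Their connection with weak compactness is due to Grothendieck [6]; see Ben Yaacov [3]. Lemma 3.1 is a case of that classical result. Lemma A.1 is a regularity theorem of the kind proved by Maitra, Purves and Sudderth [9] and, for next-period forecasts, by Vovk and Shen [19]. We prove it by the method of Martin [10]. The main new step is Lemma A.3.

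## 2. Tests and their properties

### 2.1. Model and notation

- Outcomes $a_1,a_2,\ldots$ lie in a finite set $A$ with $|A|\ge2$. The set of paths is $\Omega=A^{\mathbb N}$, with the product topology.
- A history $h$ is a finite sequence of outcomes, of length $|h|\ge 0$. We identify it with the set of paths that extend it.
- $\mathcal F^t$ is the algebra generated by the first $t$ outcomes. An event is *dated* if it belongs to some $\mathcal F^t$. The dated events are the clopen sets, and there are countably many.
- A *theory* is a Borel probability $\mu$ on $\Omega$. The set of theories is compact and metrizable in the weak topology.
- A *questionnaire* is a sequence $\mathcal Q_0\subseteq\mathcal Q_1\subseteq\cdots$ of families of dated events.
- At date $t$, after seeing $t$ outcomes, the expert issues a *report* $r_t\in[0,1]^{\mathcal Q_t}$. A *rule* $f$ specifies a report $f(h)$ for each history $h$. A *strategy* $\varphi$ is a Borel probability on the product space of rules.

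### 2.2. Tests

The tester sees only the *record* $(r_0,a_1,r_1,a_2,\ldots)$. A *test* is a Borel set $R$ of records, those on which the expert is rejected. It *rejects in finite time* if every record in $R$ has an initial segment all of whose continuations are in $R$.

Let $R_f$ be the set of paths on which the rule $f$ is rejected. The probability of passing is

$$V(\varphi,\mu)=1-\int\mu(R_f)\,d\varphi(f).$$

A rule or a path appearing as an argument of $V$ stands for the corresponding point mass.

### 2.3. Properties of tests

A *tolerance* is a sequence $\delta=(\delta_t)_{t\geq 0}$ of non-negative numbers. It is *positive* if every $\delta_t>0$. A single number stands for a constant sequence.

**Definition 1.** A rule $f$ is *$\delta$-honest* for $\mu$ if

$$|f(h)(E)-\mu(E\mid h)|\le\delta_{|h|}$$

whenever $\mu(h)>0$ and $E\in\mathcal Q_{|h|}$. A test has *level $\epsilon$ at tolerance $\delta$* if $\mu(R_f)\le\epsilon$ for every theory $\mu$ and every rule $f$ that is $\delta$-honest for $\mu$.

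Let $X$ be a nonempty set of paths. The main case is $X=\Omega$, but other sets let us ask where an ignorant expert can be caught.

**Definition 2.** A test can be *ignorantly passed on $X$ with probability $p$* if some strategy $\varphi$ has $V(\varphi,\omega)\ge p$ for all $\omega\in X$. It is *non-manipulable on $X$* if $\inf_{\omega\in X}V(\varphi,\omega)=0$ for every $\varphi$.

**Definition 3.** A questionnaire is *testable on $X$* if, for every $\epsilon>0$, some test has level $\epsilon$ at a positive tolerance and is non-manipulable on $X$.

## 3. Ladders

### 3.1. Definition and examples

**Definition 4.** A family $\mathcal Q$ has a *ladder on $X$* if there are $E_1,E_2,\ldots\in\mathcal Q$ and $\omega_1,\omega_2,\ldots\in X$ such that

$$\omega_j\in E_n\iff j\le n\qquad\text{for all }j,n,$$

or such that this holds with every $E_n$ replaced by its complement.

A finite family has no ladder. For the following examples let $A=\{0,1\}$.

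- *First arrival on date $n$.* These events are pairwise disjoint, so they have no ladder.
- *First arrival by date $n$.* These events form a ladder with the paths $\omega_j=0^{j-1}1^\infty$.
- *The fan chart.* Here every $\mathcal Q_t$ consists of the events $\{a_n=1\}$, $n\ge1$. The same paths give a ladder. There is no ladder on the set of paths with at most $k$ ones, for any fixed $k$.

Thus, by Theorem 1 below, a rounded fan chart can catch an ignorant expert through a lasting change of regime, but not through a bounded number of isolated shocks.

### 3.2. What the absence of ladders implies

For theories $\mu,\nu$ put

$$\|\mu-\nu\|_N=\sup\big\{|\mu(E\cap h)-\nu(E\cap h)|:\ E\in\mathcal Q_N\cup\{\Omega\},\ |h|\le N\big\}.$$

Let $\bar X$ be the closure of $X$. Let $\mathcal C_N$ be the closure of $\{E\cap\bar X:E\in\mathcal Q_N\cup\{\Omega\}\}$ in the product space $\{0,1\}^{\bar X}$.

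**Lemma 3.1.** *Suppose $\mathcal Q_N$ has no ladder on $X$.*

(i) *Every member of $\mathcal C_N$ is clopen in $\bar X$, and $\mathcal C_N$ is compact and metrizable.*

(ii) *If theories $\mu_k$ concentrated on $\bar X$ converge weakly to $\mu$, then finite convex combinations of the $\mu_k$ come arbitrarily close to $\mu$ in $\|\cdot\|_N$.*

**Proof.** (i) Suppose $E\in\mathcal C_N$ is not clopen in $\bar X$. Then there are $\omega^*\in\bar X$ and $\xi_i\in X$ with $\xi_i\to\omega^*$ and $1_E(\xi_i)\ne1_E(\omega^*)$. Otherwise each point of $\bar X$ would share its value of $1_E$ with all nearby points of $X$, and the density of $X$ would make $1_E$ locally constant.

Say $\xi_i\in E$ and $\omega^*\notin E$; the other case is symmetric. Put $\omega_1=\xi_1$. Given $\omega_1,\ldots,\omega_n$, choose $E_n\in\mathcal Q_N$ that agrees with $E$ at these paths and at $\omega^*$. Then choose $\omega_{n+1}$ among the $\xi_i$ so close to $\omega^*$ that it lies outside $E_1,\ldots,E_n$. This produces a ladder, a contradiction. Hence $\mathcal C_N$ consists of clopen sets. It is a countable compact Hausdorff space, and so is metrizable.

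(ii) The functions $(E,h)\mapsto\mu_k(E\cap h)$ on $\mathcal C_N\times\{h:|h|\le N\}$ are continuous by bounded convergence, as is the function defined by $\mu$. They are uniformly bounded, and by (i) they converge pointwise. So they converge weakly in the Banach space of continuous functions on this compact set. Mazur's theorem gives convex combinations that converge uniformly. □

## 4. Main results

### 4.1. The test

Fix a date $t_1$ and events $E_1,E_2,\ldots\in\mathcal Q_{t_1}$. Complements of questions may be used instead, by reading $1-r$ for $r$. Fix positive integers $K,L$ and numbers satisfying

$$0<\delta<\alpha,\qquad \alpha+\delta<\beta-\delta,\qquad\beta+\delta<1.$$

The test runs in rounds. Round $k$ begins at date $t_k$ and has three steps.

1. The tester computes the expert's *outlook* $g_k=\liminf_n r_{t_k}(E_n)$.
2. She selects the least $n_k\ge t_k+k$ such that $r_{t_k}(E_{n_k})>\alpha$ if $g_k>\alpha$, and $r_{t_k}(E_{n_k})<\beta$ if $g_k<\beta$.
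3. She waits until the first date $t_{k+1}>t_k$ with $E_{n_k}\in\mathcal F^{t_{k+1}}$, and records $x_k=1_{E_{n_k}}$.

The index $n_k$ exists because the first requirement holds for all large indices and the second for infinitely many. The expert is rejected if, for some $m$,

$$\sum_{k\le m:\ g_k>\alpha}(\alpha-\delta-x_k)>L+m^{2/3}\tag{1}$$

or

$$\sum_{k\le m:\ g_k<\beta}(x_k-\beta-\delta)>L+m^{2/3},\tag{2}$$

or if $g_1,\ldots,g_m$ makes $K$ upcrossings from $[0,\alpha]$ to $[\beta,1]$. This test is Borel and rejects in finite time.

**Lemma 4.1.** *At the constant tolerance $\delta$, the test has level*

$$\Big(\frac{\alpha+\delta}{\beta-\delta}\Big)^K+2\sum_{m\ge1}\exp\Big(-\frac{(L+m^{2/3})^2}{2m}\Big),\tag{3}$$

*and the second term tends to $0$ as $L\to\infty$. On any record that is not rejected:*

(i) *if $x_k=0$ for all large $k$, then $g_k\le\alpha$ infinitely often;*

(ii) *if $\liminf_m\frac1m\sum_{k\le m}x_k>\beta+\delta$, then $g_k\ge\beta$ infinitely often.*

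**Proof.** Let $f$ be $\delta$-honest for $\mu$. The $t_k$ are bounded stopping times, and $x_k$ is $\mathcal F^{t_{k+1}}$-measurable. Its conditional mean given $\mathcal F^{t_k}$ is within $\delta$ of $r_{t_k}(E_{n_k})$. So the sums in (1) and (2) are supermartingales with increments bounded by $1$. Azuma's inequality gives the second term of (3), which tends to $0$ by dominated convergence.

By Fatou's lemma, $G_t=\liminf_n\mu(E_n\mid\mathcal F^t)$ is a non-negative supermartingale. Also $|g_k-G_{t_k}|\le\delta$ almost surely. Each upcrossing by the outlook therefore gives an upcrossing of $[\alpha+\delta,\beta-\delta]$ by $G$. By Dubins' inequality, a non-negative supermartingale upcrosses $[a,b]$ at least $K$ times with probability at most $(a/b)^K$. This gives the first term.

If (i) failed, the sum in (1) would grow linearly in $m$. If (ii) failed, the sum in (2) would. □

### 4.2. Main theorem

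**Theorem 1.** *A questionnaire is testable on $X$ if and only if some $\mathcal Q_t$ has a ladder on $X$.*

The theorem follows from two propositions, each stronger than the direction it supplies.

**Proposition 4.2.** *Suppose some $\mathcal Q_t$ has a ladder on $X$. For every $\epsilon>0$ there are a test of level $\epsilon$ at a constant positive tolerance and paths $\omega_j\in X$ such that $V(\varphi,\omega_j)\to0$ for every strategy $\varphi$. The test rejects in finite time.*

**Proof.** Taking complements if needed, assume $\omega_j\in E_n$ exactly when $j\le n$. Pass to the same subsequence of events and paths so that $\omega_j\to\omega^*$. Each $E_n$ is open and contains only finitely many $\omega_j$, so $\omega^*$ lies in no $E_n$.

Use the test of Section 4.1 with $t_1=t$, $K=1$, $\alpha=2\delta$ and $\beta=1/4$. For small $\delta$ and large $L$, (3) is below $\epsilon$.

Fix a rule $f$. On $\omega^*$ every $x_k$ is $0$. By Lemma 4.1(i), there is a date by which, on $\omega^*$, the rule has been rejected or has issued an outlook of at most $\alpha$. For all large $j$, the path $\omega_j$ agrees with $\omega^*$ up to that date.

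On $\omega_j$ we have $x_k=1$ for $k\ge j$. If $f$ were not rejected there, Lemma 4.1(ii) would give a later outlook of at least $\beta$. That is an upcrossing, which causes rejection. So $f$ is rejected on $\omega_j$ for all large $j$, and bounded convergence gives $V(\varphi,\omega_j)\to0$. □

**Proposition 4.3.** *Suppose no $\mathcal Q_t$ has a ladder on $X$. Let a test have level $\epsilon<1$ at a positive tolerance $\delta$. For every $\eta>0$, it can be ignorantly passed on $X$ with probability $1-\epsilon-\eta$. The strategy can be chosen so that almost every rule it draws is $\delta$-honest for some theory.*

The proof is in Appendix A.

### 4.3. Fan charts

Let $A=\{0,1\}$. For $q\in(0,1)$, let $\mu_q$ be the stationary Markov chain that switches state with probability $q$ in each period.

**Theorem 2.** *Consider the fan chart, and fix $\epsilon>0$.*

(a) *For every $\delta\in(0,1/4)$ there is a test of level $\epsilon$ at tolerance $\delta$ such that, for every $\varphi$, the set $\{\omega:V(\varphi,\omega)=0\}$ is a dense $G_\delta$.*

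(b) *There is a test of level $\epsilon$ at some constant positive tolerance such that, for every $\varphi$, $\lim_{q\to0}V(\varphi,\mu_q)=0$.*

*Both tests reject in finite time.*

Rounding to the nearest of $1/6,1/2,5/6$ is $1/6$-honest, so (a) applies to a three-point scale.

**Proof.** Take $E_n=\{a_n=1\}$ and $t_1=0$.

(a) Let $\alpha=1/4$ and $\beta=3/4$. Since $\delta<1/4$, (3) is below $\epsilon$ for large $K$ and $L$. Fix $\varphi$ and $\eta>0$. Each $R_f$ is open, so Fatou's lemma shows that $\{\omega:V(\varphi,\omega)<\eta\}$ is open. By Baire's theorem it suffices to show that this set is dense.

Take any history $h$. On $h0^\infty$, Lemma 4.1(i) shows that every rule, at some finite date, has either been rejected or issued an outlook of at most $\alpha$ after date $|h|$. Choose $l$ so that this happens by the end of $h0^l$ with $\varphi$-probability above $1-\eta/(2K)$. Using Lemma 4.1(ii), append in the same way a block of ones that forces rejection or a later outlook of at least $\beta$. After $2K$ alternating blocks, with probability above $1-\eta$ the rule is rejected on every continuation.

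(b) Let $K=1$, $\alpha=2\delta$ and $\beta=1/4$. Run this test together with its mirror image, which exchanges $0$ and $1$, and reject if either does. For small $\delta$ and large $L$ the level is below $\epsilon$, and $\beta+\delta<1/2$.

Fix $f$. There is a date $N(f)$ by which the first test on $0^\infty$, and the second on $1^\infty$, have each rejected or seen an outlook of at most $\alpha$. Under $\mu_q$, in either test, the conditional mean of $x_k$ given $\mathcal F^{t_k}$ is within $|1-2q|^k$ of $1/2$. The martingale law of large numbers gives $\frac1m\sum_{k\le m}x_k\to1/2$ almost surely.

By Lemma 4.1(ii), $f$ is almost surely rejected when the first $N(f)$ outcomes coincide. Thus $V(f,\mu_q)\le qN(f)$, and bounded convergence completes the proof. □

### 4.4. Exact reports

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and tolerance $0$.*

(a) *If every $\mathcal Q_t$ is finite, every test of level $\epsilon$ can be ignorantly passed on $\Omega$ with probability $1-\epsilon-\eta$, for every $\eta>0$.*

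(b) *If some $\mathcal Q_t$ is infinite, some test of level $\epsilon$ rejects in finite time and is non-manipulable on $\Omega$.*

Part (a) is the finite-horizon result of Shmaya [17,18]. Appendix B derives it from Proposition 4.3 and proves (b).

### 4.5. Discussion

In [1] the expert announces a learning date. A ladder extracts one from his forecasts. Along $\omega^*$ he must eventually lower his outlook, since otherwise he fails a frequency check. By doing so he declares that a change of regime has become unlikely. An honest expert is rarely wrong about this. An ignorant one can randomize the date of his declaration, but the change can come later still.

Proposition 4.3 is harder because reports can also encode arbitrarily large dates when there is no ladder. An expert asked about the date of the first arrival may put probability one on any $n$. The possible reports then have no finite approximation, and no single date settles all the questions in a report.

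Averaging removes this difficulty for one report. A mixture of many theories with different arrival dates gives each date a probability that rounds to zero. However, mixing also changes what an honest expert says later. The proof handles all dates together by induction on a well-founded tree. It replaces the components of a mixture one at a time, while keeping honest every report already chosen.

The assumption that questions are asked again cannot be dropped. Suppose the tester collects an exact binary fan chart at date $0$ and only exact next-period forecasts afterwards. Let $\nu$ be any theory concentrated on $\{a_1=a\}$. The equal mixture of $\nu$ and its mirror image has a chart identically equal to $1/2$, and after $a_1=a$ it forecasts as $\nu$ does. So, after a flat chart and either first outcome, a test of level $\epsilon<1/2$ becomes a test of next-period forecasts of level $2\epsilon$. By Theorem 3(a), it can be ignorantly passed with probability $1-2\epsilon-\eta$.

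## 5. Concluding remarks

An expert can be held to account without restricting his theory and without asking what he would have said after other histories. For repeated, dated questions with imprecise answers, a ladder is necessary and sufficient.

Our test has costs. It reads the tail of an infinite list of forecasts, and there is no uniform bound on the date of rejection. Unlike the test in [1], it never grants final acceptance. By Olszewski and Sandroni [13], this last cost is unavoidable when all theories are admitted. The restriction to learnable and predictive theories is what allows acceptance in finite time. For rejection, revised long-range forecasts are enough.

## Appendix A. Proof of Proposition 4.3

Lowering the tolerance preserves the level of a test, so assume $\delta_{t+1}\le\delta_t/2$. Fix numbers

$$\epsilon<u<v<\min\{1,\epsilon+\eta\}.$$

We first reduce to rejection in finite time. We then show that the expert can pass using finitely many reports at each history.

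### A.1. Reduction to finite time

Consider a rooted tree of *positions*. Each position has a nonempty set of *lotteries*, which are finitely supported probabilities on its children. A *plan* selects a lottery at each position, and so defines a random infinite branch. Branches carry the topology generated by their finite initial segments.

**Lemma A.1.** *Suppose a Borel set $R$ of branches has probability at most $\epsilon$ under every plan. Then there is a set $S$ of non-root positions such that every branch in $R$ meets $S$, and every plan meets $S$ with probability at most $u$.*

**Proof.** We use Martin's theorem that a two-player win-or-lose game of perfect information, with arbitrary sets of moves and a Borel winning set, is determined [8, Theorem 20.5].

Play starts at the root with capital $u$. At a position with capital $c$, Player I chooses a function $b$ from its children to $[0,1]$ whose mean under every lottery there is at most $c$. Player II chooses a child $\sigma$, and the capital becomes $b(\sigma)$. Player II wins if the branch lies in $R$ and the capital is always below $1$.

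A winning strategy for I assigns a capital to every position. Let $S$ be the set of positions with capital $1$. Every branch in $R$ meets $S$. Under any plan the capital is a non-negative supermartingale, so $S$ is met with probability at most $u$.

It remains to show that II has no winning strategy. Suppose she has one, and choose $e_n>0$ with $2\sum_n e_n<u-\epsilon$. Consider a play consistent with her strategy that has reached step $n$ with capital $c$. For each child $\sigma$, let $b^*(\sigma)$ be the supremum of $b(\sigma)$ over the legal moves $b$ that she answers with $\sigma$, where $\sup\emptyset=0$.

Some lottery gives $b^*$ a mean above $c-e_n$. Otherwise $b=\min\{1,b^*+e_n\}$ would be legal. Her answer $\sigma$ would satisfy $b(\sigma)<1$, hence $b(\sigma)=b^*(\sigma)+e_n$, contrary to the definition of $b^*$.

Build a plan by using such a lottery. If it selects $\sigma$ with $b^*(\sigma)>0$, extend the play by a move $b$ that she answers with $\sigma$ and that has $b(\sigma)>b^*(\sigma)-e_n$. If $b^*(\sigma)=0$, abandon the play, set the capital to $0$ forever, and continue the plan arbitrarily.

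Expected capital falls by at most $2e_n$ at step $n$. Since capital never exceeds $1$, the play is never abandoned with probability at least $u-2\sum_ne_n>\epsilon$. In that event the branch lies in $R$, a contradiction. □

We apply the lemma to the following tree. For a history $h$ let

$$M(h)=\big\{(\nu(E))_{E\in\mathcal Q_{|h|}}:\ \nu\text{ a theory with }\nu(h)=1\big\}.$$

The non-root positions are the finite records $(r_0,a_1,\ldots,a_t,r_t)$ with $r_i\in M(a_1\cdots a_i)$ for all $i$. The lotteries at the root are the point masses. At a position with history $h$ and last report $r_t$, a lottery is given by a probability $p$ on $A$ and reports $r^a\in M(ha)$ satisfying

$$\Big|r_t(E)-\sum_ap(a)r^a(E)\Big|\le\delta_t/2\qquad\text{for all }E\in\mathcal Q_t.\tag{4}$$

It appends $(a,r^a)$ with probability $p(a)$. Conditioning a theory that represents $r_t$ shows that such a lottery exists.

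A plan determines a theory $\mu$ through its choices of $p$, and a rule $f$ through its choices of reports. This rule is $\delta$-honest for $\mu$. To see this, let $|h|=t$ and $E\in\mathcal Q_t$, and choose $n\ge t$ with $E\in\mathcal F^n$. At histories of length $n$, the report on $E$ equals $1_E$. Since the questionnaire is increasing, we can iterate (4) to get, when $\mu(h)>0$,

$$|f(h)(E)-\mu(E\mid h)|\le\sum_{i\ge t}\delta_i/2\le\delta_t.$$

Thus every plan gives the test $R$ probability at most $\epsilon$. The map from branches to records is continuous, so Lemma A.1 applies. Fix the resulting set $S$.

A *partial rule of depth $N$* assigns a report $f(h)\in M(h)$ to each history with $|h|<N$. Let $S_f$ be the set of paths along which it generates a position in $S$. This is a dated event, and it grows when $f$ is extended. Call $f$ *accurate* for a full-support theory $\mu$ if, at each $h$ in its domain,

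$$\sup_{E\in\mathcal Q_{|h|}}|f(h)(E)-\mu(E\mid h)|<\delta_{|h|}/4.$$

Call $f$ *coherent* if it is accurate for some full-support theory.

**Lemma A.2.** *Let $f$ have depth $N$ and be accurate for $\mu$. Then:*

(i) *$f$ has extensions of every greater depth that are accurate for $\mu$;*

(ii) *$f$ is accurate for every full-support $\mu'$ with $\|\mu'-\mu\|_N$ sufficiently small;*

(iii) *$\mu(S_f)\le u$.*

**Proof.** For (i), extend by the exact conditional probabilities. Part (ii) holds because there are finitely many strict inequalities and each $\mu(h)$ is positive. For (iii), extend $f$ to all histories as in (i). With $p(a)=\mu(ha\mid h)$, the left side of (4) is at most $\delta_t/4+\delta_{t+1}/4\le\delta_t/2$. So the pair $(\mu,f)$ comes from a plan. □

### A.2. Finite menus

A *menu for date $t$* assigns to each history $h$ of length $t$ a nonempty finite set $F(h)\subseteq M(h)$. Menus for the same date are ordered by inclusion at every history. A *schedule* is a finite sequence $s=(F_0,\ldots,F_{t-1})$ of menus, and $sF$ denotes $s$ followed by $F$. A partial rule *obeys* $s$ if it has depth at least $t$ and $f(h)\in F_{|h|}(h)$ whenever $|h|<t$.

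Call a schedule $s$ of length $t$ *beaten* if there is a theory $\mu$ concentrated on $\bar X$ such that $\mu(S_f)>v$ for every coherent $f$ of depth $t$ that obeys $s$.

**Lemma A.3.** *There is an infinite sequence of menus $F_0,F_1,\ldots$ with no beaten initial segment.*

**Proof.** Suppose not. Let $\mathcal T$ be the tree of schedules with no beaten proper initial segment. It has no infinite branch, so we may use recursion and induction from its leaves to its root. The leaves are its beaten schedules. If $s\in\mathcal T$ is not beaten, then every $sF$ is in $\mathcal T$.

We assign to each $s\in\mathcal T$ a theory $\mu_s$ concentrated on $\bar X$. If $s$ is beaten, let $\mu_s$ witness this. Otherwise choose

$$\mu_s\in\bigcap_F\overline{\{\mu_{sF'}:F'\supseteq F\}},\tag{5}$$

with closures taken in the weak topology. A finite union of menus is a menu, so these compact sets have the finite intersection property and the choice is possible.

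*Claim.* Let $s\in\mathcal T$ and $w\in(0,1)$, and let $B$ be a full-support measure of mass $1-w$. Suppose a partial rule $f$ obeys $s$ and is accurate for $B+w\mu_s$. Then there are a theory $\nu$ and a partial rule $f'$ extending $f$ such that

$$f'\text{ is accurate for }B+w\nu\qquad\text{and}\qquad\nu(S_{f'})>v.$$

We prove the claim by induction on $s$, for all $w$, $B$ and $f$ at once. Let $t$ be the length of $s$.

If $s$ is beaten, take $\nu=\mu_s$ and $f'=f$. The truncation of $f$ to depth $t$ is coherent and obeys $s$, so $\mu_s(S_f)>v$.

Suppose $s$ is not beaten. By Lemma A.2(i) we may assume that $f$ has depth $N>t$. Define a menu for date $t$ by $F(h)=\{f(h)\}$. By (5), $\mu_s$ is the weak limit of a sequence of theories $\mu_{sF'}$ with $F'\supseteq F$. Lemmas 3.1(ii) and A.2(ii) therefore give menus $F^1,\ldots,F^m\supseteq F$ and positive weights $c_i$ summing to $1$ such that $f$ is accurate for

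$$B+w\sum_{i=1}^m c_i\,\mu_{sF^i}.$$

The rule $f$ and all its extensions obey every $sF^i$.

We now replace the components one at a time. Put $f_0=f$. Suppose $\nu_1,\ldots,\nu_{i-1}$ have been chosen and $f_{i-1}$ is accurate for $B_i+wc_i\mu_{sF^i}$, where

$$B_i=B+w\sum_{l<i}c_l\nu_l+w\sum_{l>i}c_l\mu_{sF^l}.$$

The measure $B_i$ has full support and mass $1-wc_i$. Apply the induction hypothesis to $sF^i$, with weight $wc_i$, measure $B_i$ and rule $f_{i-1}$. It gives $\nu_i$ and an extension $f_i$ that is accurate for $B_i+wc_i\nu_i$, with $\nu_i(S_{f_i})>v$. For $i<m$ this mixture equals $B_{i+1}+wc_{i+1}\mu_{sF^{i+1}}$, so the construction continues.

Finally put $\nu=\sum_ic_i\nu_i$ and $f'=f_m$. Then $f'$ is accurate for $B+w\nu$, and

$$\nu(S_{f'})\ge\sum_ic_i\,\nu_i(S_{f_i})>v.$$

This proves the claim.

Apply the claim to the empty schedule and the empty rule, with $w=u/v$ and any full-support $B$ of mass $1-w$. The resulting $f'$ is accurate for $\mu=B+w\nu$, and $\mu(S_{f'})>wv=u$. This contradicts Lemma A.2(iii). □

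### A.3. The strategy

Fix menus as in Lemma A.3. For each $t$, consider the coherent rules of depth $t$ that obey $(F_0,\ldots,F_{t-1})$. There are finitely many. Since this schedule is not beaten, for every theory $\mu$ on $\bar X$ one of them has $\mu(S_f)\le v$. Their sets $S_f$ all belong to $\mathcal F^t$. The minimax theorem for finite games gives a mixture $\varphi_t$ of these rules with

$$\varphi_t\{f:\omega\in S_f\}\le v\qquad\text{for all }\omega\in\bar X.$$

Extend the rules arbitrarily to points of the compact metrizable space $\prod_hF_{|h|}(h)$. Let $\varphi$ be the weak limit of a subsequence of the $\varphi_t$. Write $f|n$ for the truncation of $f$ to depth $n$.

Fix $\omega\in X$. The set $\{f:\omega\in S_{f|n}\}$ is clopen and has $\varphi_t$-probability at most $v$ for $t\ge n$. Its $\varphi$-probability is therefore at most $v$. These sets increase with $n$. Their union contains every rule in the product space that is rejected on $\omega$, because every branch in $R$ meets $S$. Hence

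$$V(\varphi,\omega)\ge1-v>1-\epsilon-\eta.$$

Finally, each set $\{f:f|n\text{ is coherent}\}$ is clopen and has $\varphi$-probability one. Suppose $f|n$ is accurate for a theory $\nu_n$ for every $n$, and let $\mu$ be a weak limit point of the $\nu_n$. Conditional probabilities of dated events converge along the subsequence wherever $\mu(h)>0$. So $f$ is $\delta$-honest for $\mu$. □

## Appendix B. Proof of Theorem 3

(a) We may assume $\epsilon+\eta<1$. Choose integers $0=N_{-1}<N_0<N_1<\cdots$ with $\mathcal Q_t\subseteq\mathcal F^{N_t}$. Choose $\delta_t>0$ with

$$\sum_t4|A|^{N_t+1}\delta_t\le\eta/2.$$

Let $f$ be a rule for the questionnaire $\mathcal Q'_t=\mathcal F^{N_t}$. We define a full-support theory $\nu_f$. If $z$ is a history with $N_{t-1}\le|z|<N_t$ and $h$ consists of its first $t$ outcomes, let $\nu_f(za\mid z)$ be proportional to $f(h)(za)+\delta_t$.

Along any path, the exact date-$t$ report of $\nu_f$ on $\mathcal Q_t$ is a continuous function of the record of $f$ up to date $t$. Applying the given test to these exact reports therefore defines a test $R'$ for $\mathcal Q'$.

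Suppose $f$ is $\delta$-honest for $\mu$. When $\mu(h)>0$, the weight $f(h)(za)+\delta_t$ exceeds $\mu(za\mid h)$ by an amount in $[0,2\delta_t]$. It follows that

$$\sum_a\big|\mu(za)-\mu(z)\,\nu_f(za\mid z)\big|\le4|A|\delta_t,$$

and this is trivial when $\mu(h)=0$. Couple the two processes one outcome at a time and sum over $z$. This shows that $\mu$ and $\nu_f$ differ by at most $\eta/2$ on every event, so $R'$ has level $\epsilon+\eta/2$ at tolerance $\delta$.

The finite families $\mathcal Q'_t$ have no ladders. By Proposition 4.3, some strategy passes $R'$ on every path with probability at least $1-\epsilon-\eta$. The expert draws $f$ from this strategy and gives the exact reports of $\nu_f$.

(b) Let $\mathcal Q_t$ be infinite. If it has a ladder on $\Omega$, use Proposition 4.2. Otherwise Lemma 3.1(i) gives a dated event $E$ and events $E_n\ne E$ in $\mathcal Q_t$ with $1_{E_n}\to1_E$ pointwise. The sets $D_n=E_n\triangle E$ are nonempty and dated, and each path lies in only finitely many.

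Let $Z$ be the set of paths all of whose initial segments meet infinitely many $D_n$. It is closed, and nonempty by compactness. The closed sets $\Omega\setminus\bigcup_{n\ge m}D_n$ cover $Z$. By Baire's theorem there are $m$ and a history $h$ such that $Z\cap h$ is nonempty and misses every $D_n$ with $n\ge m$. Lengthen $h$ along a path in $Z$ so that $|h|\ge t$ and $h$ settles $E$.

For $n\ge m$, the compact set $D_n\cap h$ misses $Z$, so it meets only finitely many $D_l$. Infinitely many of the sets $D_n\cap h$ are nonempty. We can therefore select from them an infinite sequence $C_1,C_2,\ldots$ of nonempty disjoint events. Since $h$ settles $E$, the report at $h$ assigns a probability $p_i$ to each $C_i$, directly or by complementation.

The test acts only if $h$ occurs. It rejects at once if $\sum_ip_i>1$. Otherwise it takes the least $T$ with $\sum_{i>T}p_i\le\epsilon$, and rejects if some $C_i$ with $i>T$ occurs. This test has level $\epsilon$ at tolerance $0$ and rejects in finite time.

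Choose $\omega_i\in C_i$. Every rule is rejected on $\omega_i$ for all large $i$, so $V(\varphi,\omega_i)\to0$ for every $\varphi$. □
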